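\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\allowdisplaybreaks

\newcommand{\real}{\mathbb{R}}
\newcommand{\e}{\mathbb{E}}
\newcommand{\rd}{\,\mathrm{d}}
\newcommand{\bsu}{\boldsymbol{u}}
\newcommand{\bsx}{\boldsymbol{x}}
\newcommand{\bsy}{\boldsymbol{y}}
\newcommand{\bsz}{\boldsymbol{z}}
\newcommand{\bsa}{\boldsymbol{a}}
\newcommand{\bsb}{\boldsymbol{b}}
\newcommand{\bsone}{\boldsymbol{1}}
\newcommand{\cc}{\mathcal{C}}
\newcommand{\ce}{\mathcal{E}}
\newcommand{\cx}{\mathcal{X}}
\newcommand{\bvhk}{\mathrm{BVHK}}
\newcommand{\lip}{\mathrm{Lip}}
\newcommand{\hk}[1]{\Vert #1\Vert_{\mathrm{HK}}}
\renewcommand{\emptyset}{\varnothing}
\renewcommand{\ge}{\geqslant}
\renewcommand{\le}{\leqslant}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{Admissible transformations for Hardy-Krause variation}
\author{Claude}
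\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask which bounded maps $\tau:[0,1]^m\to\real^d$ give $f\circ\tau$ finite
Hardy-Krause variation for every $f$ of smoothness $\alpha$. Basu and Owen
found sufficient conditions when $\alpha\ge m$. We give necessary and
sufficient ones, and we allow $\alpha<m$. A continuous $\tau$ qualifies if and
only if it has finite variation itself and at most $\alpha$ of its inputs are
active at the same time. An arbitrary $\tau$ qualifies for a non-integer
$\alpha$ if and only if the variation of $e^{i\xi\cdot\tau}$ is integrable
against $(1+|\xi|)^{-\alpha-d}$. We also characterize the maps that keep the
mixed derivatives of $f\circ\tau$ in $L^p$, which governs the accuracy of
scrambled nets. No map onto a set of positive volume qualifies for any
$\alpha<d$.
\end{abstract}

\section{Introduction}

Quasi-Monte Carlo (QMC) rules are designed for the unit cube. To integrate $f$
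over a simplex, a ball or another compact set $\cx\subset\real^d$, one chooses
a map $\tau:[0,1]^m\to\cx$ that carries the uniform distribution to the desired
one, and averages $f\circ\tau$ over $n$ low discrepancy points. The
Koksma-Hlawka inequality bounds the error by $O(n^{-1}(\log n)^{m-1})$,
provided that $f\circ\tau$ belongs to $\bvhk$, the class of functions with
finite Hardy-Krause variation. A single $\tau$ is used for many integrands, so
we want to know which maps work for a whole class of them. Call $\tau$
\emph{$\alpha$-admissible} if $f\circ\tau\in\bvhk$ for every $f$ of H\"older
smoothness $\alpha$. For integer $\alpha$ this means every $f\in C^\alpha$.

The main result of \citet[Theorem 2]{BO} is a sufficient condition for
$d$-admissibility. It asks that the mixed partial derivatives of each component
$\tau_j$ exist and lie in $L^{p_j}$ on the upper faces of the cube, with
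$\sum_j1/p_j\le1$. Their Theorem~3, for scrambled nets, asks for
$\sum_j1/p_j\le1/2$. Both proofs use $m$ derivatives of $f$, and so they apply
when $m\le d$. We replace these results by the following equivalences.
\begin{enumerate}
\item If $\alpha\ge m$, then $\tau$ is $\alpha$-admissible if and only if
$\tau\in\bvhk$.
\item For any $\alpha>0$, a continuous $\tau$ is $\alpha$-admissible if and
only if $\tau\in\bvhk$ and $\kappa(\tau)\le\alpha$. Here
$\kappa(\tau)\in\{0,\dots,m\}$ is the largest number of inputs that are active
together. For smooth $\tau$ it is the largest number of nonzero columns in the
Jacobian matrix. The same criterion holds for mixed derivatives in $L^p$.
\item For non-integer $\alpha$, any $\tau$, continuous or not, is
$\alpha$-admissible if and only if
\[
\int_{\real^d}\hk{e^{i\xi\cdot\tau}}\,(1+|\xi|)^{-\alpha-d}\rd\xi<\infty .
\]
\end{enumerate}
The second and third statements are the main ones. Together the three decide
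every pair $(\tau,\alpha)$ except for one borderline case: a discontinuous
$\tau$ at its own critical smoothness, when that is an integer below $m$. We
show by example that the order of growth of $\hk{e^{i\xi\cdot\tau}}$ cannot
decide that case.

Here is an outline. Section~\ref{sec:smooth} defines the function classes.
Section~\ref{sec:comp} gives a finite difference form of the Fa\`a di Bruno
formula and defines $\kappa(\tau)$ without using derivatives.
Section~\ref{sec:main} states and proves the characterizations, and shows that
a map onto a set of positive volume always needs $\alpha\ge d$.
Section~\ref{sec:counter} has counter-examples that mark the limits of the
theorems. Section~\ref{sec:maps} applies the results to some mappings onto the
simplex.

For $m=d=1$, \citet{Jos} found the inner maps that work for every $f$ of
bounded variation and the outer functions that work for every such $\tau$.
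\citet{BT} and \citet{Chi} showed that $\bvhk$ is a Banach algebra in any
dimension. \citet{Res} characterized the functions that take multivariate
distribution functions to distribution functions, by a higher order
monotonicity condition. Our first statement is a close relative of these
results. In the QMC literature, \citet{CHL} give sufficient conditions for
copula transformations. \citet{SLiu} and \citet{ZC} give sufficient boundary
growth conditions for transport maps, again through derivatives of $f$ up to
the dimension of the cube. We know of no earlier characterization of the
admissible maps for $1\le\alpha<m$.

Several of our tools are borrowed. Finite difference Fa\`a di Bruno formulas
appear in \citet{DT}, and the version indexed by covers is in \citet{Har}.
Relating a functional calculus to the growth of exponentials is classical in
harmonic analysis; see \citet{Kah}. Done by Fourier inversion alone, it costs
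about $d/2$ extra derivatives. We avoid that loss with an interpolation
argument in the style of \citet{Whi}.

\section{Smoothness conditions}\label{sec:smooth}

Throughout, $\tau:[0,1]^m\to\real^d$ is bounded, and nothing else is assumed
unless it is stated. Integrands may be complex valued. The letters $C$ and $c$
denote positive constants that depend only on $m$, $d$ and $\alpha$, unless we
say otherwise. We write $1{:}m=\{1,\dots,m\}$. For $v\subseteq1{:}m$, the
complement is $-v$, and $\bsa_v{:}\bsb_{-v}$ is the point that agrees with
$\bsa$ on $v$ and with $\bsb$ on $-v$.

A \emph{box of type $v$} is a set $E=\prod_jE_j\subseteq[0,1]^m$ with
$E_j=[a_j,b_j)\ne\emptyset$ for $j\in v$ and $E_j=[b_j,1]$ for $j\notin v$.
The increment of a function $g$ over $E$ is
\begin{equation}\label{eq:incr}
g[E]=\sum_{w\subseteq v}(-1)^{|v\setminus w|}g(\bsa_w{:}\bsb_{-w}).
\end{equation}
A \emph{grid} $G$ consists of one ladder $0=t_0<\dots<t_\ell=1$ for each
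coordinate. Its \emph{cells}, written $E\in G$, are the boxes whose sides are
ladder intervals $[t_{i-1},t_i)$ or the set $\{1\}$. A box with endpoints in
$G$ is a disjoint union of cells, and its increment is the sum of theirs.

The cells of type $v$ give the Vitali sum on the face $\bsu_{-v}=\bsone$. So if
$V_{\mathrm{HK}}$ is the Hardy-Krause variation, then
\begin{equation}\label{eq:norm}
\hk{g}:=|g(\bsone)|+V_{\mathrm{HK}}(g)=\sup_G\sum_{E\in G}|g[E]|.
\end{equation}
The sums on the right increase under refinement. It follows that
$\sum|g[E]|\le\hk g$ for any disjoint family of boxes, that
$\sup|g|\le\hk g$, and that $\hk\cdot$ is lower semicontinuous under pointwise
convergence. We put $\hk\tau=\sum_i\hk{\tau_i}$, and $\tau\in\bvhk$ means that
this is finite.

For $\alpha>0$ write $\alpha=k+\theta$ with $k$ an integer and $0<\theta\le1$.
Let $\lip(\alpha)$ be the Banach space of $f\in C^k(\real^d)$ with
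\[
\Vert f\Vert_\alpha=\max_{|\lambda|\le k}\sup|\partial^\lambda f|
+\max_{|\lambda|=k}\sup_{\bsx\ne\bsy}
\frac{|\partial^\lambda f(\bsx)-\partial^\lambda f(\bsy)|}{|\bsx-\bsy|^\theta}<\infty .
\]
Smooth functions on $\cx$ are understood as restrictions from $\real^d$. We
have $\Vert f\Vert_\beta\le C\Vert f\Vert_\alpha$ for $\beta\le\alpha$. The
plane wave $e_\xi(\bsx)=e^{i\xi\cdot\bsx}$ satisfies
$\Vert e_\xi\Vert_\alpha\le C(1+|\xi|)^\alpha$.

Formally, $\tau$ is $\alpha$-admissible if $f\circ\tau\in\bvhk$ for all
$f\in\lip(\alpha)$. Multiplying the coordinate functions by a cutoff shows that
an admissible $\tau$ is in $\bvhk$. Define
\[
K_\alpha(\tau)=\sup\{\hk{f\circ\tau}\mid\Vert f\Vert_\alpha\le1\}.
\]

\begin{lemma}\label{lem:ubp}
The map $\tau$ is $\alpha$-admissible if and only if $K_\alpha(\tau)<\infty$.
For integer $\alpha$ this is also equivalent to having $f\circ\tau\in\bvhk$ for
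all $f\in C^\alpha(\real^d)$.
\end{lemma}
\begin{proof}
By \eqref{eq:norm}, $f\mapsto\hk{f\circ\tau}$ is a supremum of continuous
seminorms, so the uniform boundedness principle gives the first claim. Let
$\alpha$ be an integer. Any $f\in C^\alpha(\real^d)$ agrees on the range of
$\tau$ with a member of $\lip(\alpha)$. For the converse, apply uniform
boundedness on the space of functions with $\alpha$ bounded continuous
derivatives. The mollifications of $f\in\lip(\alpha)$ are bounded in that space
and converge pointwise to $f$. Lower semicontinuity gives
$\hk{f\circ\tau}<\infty$.
\end{proof}

We use Theorem~3 of \citet{AD}, after the reflection $\bsu\mapsto\bsone-\bsu$.
It says that a continuous real $g\in\bvhk$ has the form
$g(\bsu)=\sigma([\bsu,\bsone])$ for a unique signed measure $\sigma$ on
$[0,1]^m$, whose total variation is $\hk g$. Then $g[E]=\sigma(E)$ for every
box.

For $1\le p<\infty$, let $W^p$ contain those $g$ for which $\sigma$ has an
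$L^p$ density on each face
$F_v=\{\bsu\mid u_j<1\iff j\in v\}$. Up to sign, that density is
$\partial^vg(\bsu_v{:}\bsone_{-v})$, where $\partial^v$ differentiates once in
each $u_j$ with $j\in v$. Thus $W^p$ is the usual Sobolev space of functions
whose weak derivatives $\partial^vg$ all lie in $L^p[0,1]^m$, in its anchored
description. Approximating the densities shows that polynomials are dense in
$W^1$ under $\hk\cdot$. For $g\in W^p$ with $1\le p\le2$, nested uniform
scrambling of a digital net gives a root mean squared error (RMSE) of
\begin{equation}\label{eq:rmse}
O\bigl(n^{-2+1/p}(\log n)^{(m-1)/2}\bigr).
\end{equation}
See \citet{YLiu}. The case $p=2$ is the familiar $n^{-3/2}$ rate.

\section{Function composition}\label{sec:comp}

\subsection{A discrete Fa\`a di Bruno formula}

Let $E$ be a box of type $v\ne\emptyset$. For nonempty $B\subseteq v$, let
$E^B$ be the box of type $B$ with sides $E_j$ for $j\in B$ and $[b_j,1]$ for
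$j\notin B$. Put
\[
h_B=h_B(E)=\tau[E^B]\in\real^d ,
\]
and abbreviate $h_{\{j\}}$ to $h_j$. A \emph{cover} of $v$ is a set $\cc$ of
nonempty subsets of $v$ whose union is $v$. Write
$\Delta_hf(\bsx)=f(\bsx+h)-f(\bsx)$ and
$\Delta_\cc=\prod_{B\in\cc}\Delta_{h_B}$. The next formula is known
\citep{DT,Har}. We include its short proof.

\begin{lemma}\label{lem:fdb}
For any function $f$ on $\real^d$,
$(f\circ\tau)[E]=\sum_\cc\Delta_\cc f(\tau(\bsb))$, where the sum is over the
covers of $v$.
\end{lemma}
\begin{proof}
Inverting \eqref{eq:incr} gives
$\tau(\bsa_w{:}\bsb_{-w})=\tau(\bsb)+\sum_{\emptyset\ne B\subseteq w}h_B$.
Translation by $h$ is the operator $1+\Delta_h$. Hence
$f(\tau(\bsa_w{:}\bsb_{-w}))$ is the sum of $\Delta_\cc f(\tau(\bsb))$ over all
sets $\cc$ of nonempty subsets of $w$. In the alternating sum over $w$, a set
$\cc$ with union $w'$ gets the coefficient
$\sum_{w'\subseteq w\subseteq v}(-1)^{|v\setminus w|}$. This is $1$ if $w'=v$
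and $0$ otherwise.
\end{proof}

For each cover $\cc$ fix a subcover $\cc^\circ$ of least cardinality $s(\cc)$.
Every member of $\cc^\circ$ has an element that lies in no other member. So
$s(\cc)\le|v|$, and the members can be shrunk to a partition $\pi(\cc)$ of $v$
into $s(\cc)$ nonempty blocks. Each difference outside $\cc^\circ$ at most
doubles the supremum norm, and therefore
\begin{equation}\label{eq:cover}
|\Delta_\cc f|\le C\Vert f\Vert_{s(\cc)}\prod_{B\in\cc^\circ}|h_B| .
\end{equation}

\subsection{Control measures}

Let $\tau\in\bvhk$ and $V=\hk\tau$. A \emph{control} on the grid $G$ is a
measure $\nu$ on $[0,1]^m$ of mass at most $V$ such that $|\tau[E]|\le\nu(E)$
for every box with endpoints in $G$. One always exists: place mass
$\sum_i|\tau_i[E]|$ at one point of each cell $E$. Write
$\nu_B(E)=\nu\{\bsx\mid x_j\in E_j\text{ for all }j\in B\}$. Then
\begin{equation}\label{eq:hnu}
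|h_B(E)|\le\nu_B(E)\le\nu_{B'}(E)\quad\text{for }B'\subseteq B .
\end{equation}
Let $\omega(G)$ be the largest $\nu$-measure of a slab $\{x_j\in I\}$, over all
$j$ and all intervals $I$ of the $j$th ladder.

If $\tau$ is continuous, let $\sigma=(\sigma_1,\dots,\sigma_d)$ hold the
measures of its components. In that case we always use
$\nu=\sum_i|\sigma_i|$, which is a control on every grid. For $t<1$, continuity
shows that $\sigma_i$ vanishes on each set $\{t\}\times[\bsu_{-j},\bsone]$.
These sets form a $\pi$-system that contains the hyperplane $\{x_j=t\}$ and
generates its Borel sets, so $\nu\{x_j=t\}=0$. Consequently $\omega(G)\to0$ as
the mesh of $G$ tends to zero.

For $v\ne\emptyset$ and $\bsy\in[0,1]^{-v}$, let $\ce(G,v,\bsy)$ be the family
of boxes of type $v$ whose sides are ladder intervals for $j\in v$ and
$[y_j,1]$ for $j\notin v$. These boxes are disjoint.

\begin{lemma}\label{lem:count}
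Let $B_1,\dots,B_s$ be nonempty sets with union $v$. Then
\[
\sum_{E\in\ce(G,v,\bsy)}\prod_{r=1}^s\nu_{B_r}(E)\le V^s .
\]
If two of the sets intersect, then the sum is at most $V^{s-1}\omega(G)$.
\end{lemma}
\begin{proof}
The product is the $\nu^{\otimes s}$-measure of the set of
$(\bsx^1,\dots,\bsx^s)$ with $x^r_j\in E_j$ whenever $j\in B_r$. These sets are
disjoint for distinct $E$, because the $B_r$ cover $v$. If
$j\in B_1\cap B_2$, then on all of them $x^1_j$ and $x^2_j$ lie in a common
ladder interval. That event has measure at most $V^{s-1}\omega(G)$.
\end{proof}

\subsection{Active variables}

In this subsection $\tau$ is continuous and in $\bvhk$. For a partition $\pi$
of $v$, put
\[
Q_\pi(G,\bsy)=\sum_{E\in\ce(G,v,\bsy)}\prod_{B\in\pi}|h_B(E)| .
\]
Call $\pi$ \emph{null} if, for every $\bsy$, $Q_\pi(G,\bsy)\to0$ as the mesh of
$G$ tends to zero. Write $Q_v$ when $\pi$ is the partition of $v$ into
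singletons. The set $v$ is \emph{active} if that partition is not null. The
\emph{local dimension} $\kappa(\tau)$ is the largest cardinality of an active
set. It is $0$ if there is none, which happens only for constant $\tau$.

Only the first differences $h_j$ enter this definition. For differentiable maps
it has a simple form.

\begin{lemma}\label{lem:ac}
If $\tau\in W^1$, then $\kappa(\tau)$ is the essential supremum over $\bsu$ of
the number of $j\in1{:}m$ with $\partial\tau(\bsu)/\partial u_j\ne0$.
\end{lemma}
\begin{proof}
Fix $v$. Let $J(\tau,\bsy)=\limsup Q_v(G,\bsy)$ as the mesh tends to zero, and
let $L(\tau)=\int\prod_{j\in v}|\partial\tau/\partial u_j|\rd\bsu$. By
\eqref{eq:hnu}, $|h_j(E)|$ is at most the mass of $E_j$ under the $j$th
marginal of $\nu$. So $|\partial\tau/\partial u_j|$ is at most the density of
that marginal at $u_j$, almost everywhere. Apply these bounds to $\tau$,
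$\tau'$ and $\tau-\tau'$, and telescope the products. If both maps are in $W^1$
and have norm at most $M$, then
\[
|J(\tau,\bsy)-J(\tau',\bsy)|\ \text{ and }\ |L(\tau)-L(\tau')|
\quad\text{are at most}\quad mM^{|v|-1}\hk{\tau-\tau'} .
\]
For polynomial $\tau$, Riemann sums show that $J(\tau,\cdot)$ is continuous with
integral $L(\tau)$. By density the same holds for every $\tau\in W^1$. Hence
$v$ is active if and only if $L(\tau)>0$.
\end{proof}

The next lemma says that the first differences also control the higher ones.
For smooth maps this holds because a derivative vanishes almost everywhere on a
level set. In general the mixed derivatives of $\tau$ are singular measures,
and a different argument is needed.

\begin{lemma}\label{lem:null}
Every partition with more than $\kappa(\tau)$ blocks is null.
\end{lemma}
\begin{proof}
Let $\pi=\{B_1,\dots,B_s\}$ be a partition of $v$. We first show that, for any
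refinement $G'$ of $G$,
\begin{equation}\label{eq:mono}
Q_\pi(G,\bsy)\le Q_\pi(G',\bsy)+m^2V^{s-1}\omega(G).
\end{equation}
Take $E\in\ce(G,v,\bsy)$, with endpoints $\bsa$ and $\bsb$, and let $E'$ range
over the members of $\ce(G',v,\bsy)$ inside $E$. Let $\tilde h_r(E')$ be the
increment of $\tau$ over the box with sides $E'_j$ for $j\in B_r$ and $[b_j,1]$
for $j\notin B_r$. It depends only on the sides of $E'$ in $B_r$, and summing
over those sides gives $h_{B_r}(E)$. The blocks are disjoint, so
\[
\prod_r|h_{B_r}(E)|\le\sum_{E'}\prod_r|\tilde h_r(E')| .
\]
Both $|\tilde h_r(E')|$ and $|h_{B_r}(E')|$ are at most $\nu_{B_r}(E')$.
Comparing the two boxes that define them gives
\[
|\tilde h_r(E')-h_{B_r}(E')|\le\sum_{j\in v\setminus B_r}
\nu\{\bsx\mid x_j\in E_j,\ x_l\in E'_l\text{ for all }l\in B_r\}.
\]
Telescope the product and sum over $E'$ to get
\[
\prod_r|h_{B_r}(E)|\le\sum_{E'}\prod_r|h_{B_r}(E')|
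+\sum_r\sum_{j\in v\setminus B_r}\nu_{B_r\cup\{j\}}(E)\prod_{q\ne r}\nu_{B_q}(E).
\]
The set $B_r\cup\{j\}$ meets some $B_q$ with $q\ne r$. Summing over $E$ and
using Lemma~\ref{lem:count} proves \eqref{eq:mono}.

Next suppose that $\pi$ is null and $j\notin v$. We claim that
$\pi^+=\{B_1\cup\{j\},B_2,\dots,B_s\}$ is null. Fix the coordinates $\bsy$
outside $v\cup\{j\}$, and fix ladder intervals in the coordinates $v$. For
$t\in[0,1]$, let $E(t)$ be the resulting box of type $v$ with $j$th side
$[t,1]$. Put
\[
A(t)=h_{B_1}(E(t))\quad\text{and}\quad H(t)=\prod_{r\ge2}|h_{B_r}(E(t))| .
\]
Let $E^+$ be the box with $j$th side a ladder interval $[a,b)$ instead. Its
contribution to $Q_{\pi^+}$ is $|A(a)-A(b)|H(b)$. Since
$H(b)\le\min(H(a),H(b))+|H(a)-H(b)|$, that contribution is at most
\[
|A(a)|H(a)+|A(b)|H(b)+|A(a)-A(b)|\,|H(a)-H(b)| .
\]
By telescoping and \eqref{eq:hnu}, the last product is at most
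\[
\nu_{B_1\cup\{j\}}(E^+)\sum_{r\ge2}\nu_{B_r\cup\{j\}}(E^+)
\prod_{q\ne1,r}\nu_{B_q}(E^+).
\]
Lemma~\ref{lem:count} now gives
\begin{equation}\label{eq:step}
Q_{\pi^+}(G,\bsy)\le2\sum_tQ_\pi\bigl(G,(\bsy,t)\bigr)+mV^{s-1}\omega(G),
\end{equation}
where $t$ runs over the points of the $j$th ladder.

Starting from any grid $G$, refine it until $\omega$ is as small as we like.
Then freeze the $j$th ladder and refine the ladders in $v$. The sum in
\eqref{eq:step} has a fixed number of terms, and each tends to zero because
$\pi$ is null. So $G$ has refinements on which $Q_{\pi^+}(\cdot,\bsy)$ is
arbitrarily small. By \eqref{eq:mono} for $\pi^+$, we get
$Q_{\pi^+}(G,\bsy)\le m^2V^{s-1}\omega(G)$. This proves the claim.

Finally, given a partition with $s>\kappa(\tau)$ blocks, choose one element
from each block. The chosen set is not active, so its partition into singletons
is null. Restore the other elements one at a time, using the claim.
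\end{proof}

\section{Necessary and sufficient conditions}\label{sec:main}

\subsection{Integrands with $m$ derivatives}

\begin{theorem}\label{thm:top}
Let $\alpha\ge m$. Then $\tau$ is $\alpha$-admissible if and only if
$\tau\in\bvhk$. In that case $K_\alpha(\tau)\le C(1+\hk\tau)^m$.
\end{theorem}
\begin{proof}
Necessity was noted in Section~\ref{sec:smooth}. For sufficiency, fix a grid
and a control on it. For a cell $E$ of type $v\ne\emptyset$,
Lemma~\ref{lem:fdb} with \eqref{eq:cover} and \eqref{eq:hnu} gives
\[
|(f\circ\tau)[E]|\le C\Vert f\Vert_\alpha\sum_\cc\prod_{B\in\pi(\cc)}\nu_B(E).
\]
Sum over the cells using Lemma~\ref{lem:count}, add $|f(\tau(\bsone))|$, and
take the supremum over grids.
\end{proof}

The hypotheses of \citet{BO} imply $\tau\in\bvhk$ as soon as every $p_j\ge1$.
So the constraint $\sum_j1/p_j\le1$ can be dropped, and the requirement on each
component does not become stronger as $d$ grows.

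\subsection{Continuous transformations}

\begin{theorem}\label{thm:cont}
Let $\tau$ be continuous and let $\alpha>0$. Then $\tau$ is $\alpha$-admissible
if and only if $\tau\in\bvhk$ and $\kappa(\tau)\le\alpha$. In that case
$K_\alpha(\tau)\le C(1+\hk\tau)^{\kappa(\tau)}$.
\end{theorem}
\begin{proof}
Suppose that $\tau\in\bvhk$ and $\kappa=\kappa(\tau)\le\alpha$. We may assume
$\kappa\ge1$, since otherwise $\tau$ is constant. We claim that for every
$f\in\lip(\kappa)$ and every box $E$ of type $v\ne\emptyset$,
\begin{equation}\label{eq:dom}
|(f\circ\tau)[E]|\le C\Vert f\Vert_\kappa\sum_{\pi}\prod_{B\in\pi}\nu_B(E),
\end{equation}
where $\pi$ runs over the partitions of $v$ with at most $\kappa$ blocks.
Mollification does not increase $\Vert f\Vert_\kappa$, and the mollified
functions converge pointwise. So it is enough to prove \eqref{eq:dom} for
$f\in\lip(m)$.

Take a grid $G$ containing the endpoints of $E$. Split $E$ into boxes
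$E'\in\ce(G,v,\bsb_{-v})$ and apply Lemma~\ref{lem:fdb} to each of them. By
\eqref{eq:cover} and \eqref{eq:hnu}, a cover with $s(\cc)\le\kappa$ contributes
at most
\[
C\Vert f\Vert_\kappa\sum_{E'}\prod_{B\in\pi(\cc)}\nu_B(E')
=C\Vert f\Vert_\kappa\prod_{B\in\pi(\cc)}\nu_B(E).
\]
A cover with $s(\cc)>\kappa$ contributes at most
$C\Vert f\Vert_m\sum_{E'}\prod_{B\in\cc^\circ}|h_B(E')|$. This tends to zero
with the mesh: by Lemma~\ref{lem:null} if $\cc^\circ$ is a partition, and by
Lemma~\ref{lem:count} if it is not. Thus \eqref{eq:dom} holds. Summing it over
the cells of any grid gives the bound on $K_\alpha(\tau)$.

Conversely, let $\tau$ be $\alpha$-admissible. Then $\tau\in\bvhk$, and by
Lemma~\ref{lem:ubp},
\begin{equation}\label{eq:wave}
\hk{e_\xi\circ\tau}\le CK_\alpha(\tau)(1+|\xi|)^\alpha,\qquad K_\alpha(\tau)<\infty .
\end{equation}
Let $v$ be active with $|v|=s$, and choose $\bsy$ with
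$J=\limsup Q_v(G,\bsy)>0$. Fix $t\ge1$ and let $|\xi|=t$. We apply
Lemma~\ref{lem:fdb} to $e_\xi$ on each $E\in\ce(G,v,\bsy)$, noting that
\[
|\Delta_\cc e_\xi|=\prod_{B\in\cc}|e^{i\xi\cdot h_B}-1|
\le t^{|\cc|}\prod_{B\in\cc}\nu_B(E).
\]
By Lemma~\ref{lem:count}, the partitions with fewer than $s$ blocks contribute
at most $C_1t^{s-1}$ in total. The covers that are not partitions contribute at
most $C_2\,\omega(G)$. Here $C_1$ depends on $m$ and $V$, and $C_2$ depends on
$m$, $V$ and $t$. The one remaining cover consists of the singletons. Once
$t\omega(G)\le1$ we have $|e^{i\xi\cdot h_j}-1|\ge|\xi\cdot h_j|/2$, and so
\[
CK_\alpha(\tau)(1+t)^\alpha\ge
2^{-s}\sum_E\prod_{j\in v}|\xi\cdot h_j(E)|-C_1t^{s-1}-C_2\,\omega(G).
\]

For unit vectors $\bsz_1,\dots,\bsz_s$, the average of
$\prod_j|\xi\cdot\bsz_j|$ over the unit sphere is positive and continuous in
the $\bsz_j$. By compactness it is bounded below. So we may average the last
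display over $|\xi|=t$ and then let the mesh tend to zero, obtaining
\[
CK_\alpha(\tau)(1+t)^\alpha\ge cJt^s-C_1t^{s-1}.
\]
Letting $t\to\infty$ gives $s\le\alpha$.
\end{proof}

For a continuous map, the least admissible smoothness is therefore an integer,
and a fractional derivative never helps. The pointwise estimate \eqref{eq:dom}
also settles the question for scrambled nets.

\begin{theorem}\label{thm:lp}
Let $1\le p<\infty$ and $\alpha>0$. Then $f\circ\tau\in W^p$ for all
$f\in\lip(\alpha)$ if and only if every $\tau_i\in W^p$ and, at almost every
$\bsu$, at most $\alpha$ of the $m$ vectors $\partial\tau/\partial u_j$ are
nonzero. For integer $\alpha$, the class $\lip(\alpha)$ may be replaced by
$C^\alpha(\real^d)$.
\end{theorem}
\begin{proof}
For necessity, the coordinate functions give $\tau_i\in W^p$. Members of $W^p$
are continuous and in $\bvhk$, so Lemma~\ref{lem:ubp}, Theorem~\ref{thm:cont}
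and Lemma~\ref{lem:ac} give the second condition.

For sufficiency, we may take $f$ real and $\tau$ nonconstant. By
Lemma~\ref{lem:ac} and Theorem~\ref{thm:cont}, $f\circ\tau$ is a continuous
member of $\bvhk$. Let $\sigma_f$ be its measure. The marginal of $\nu$ in the
coordinates $B$, restricted to $[0,1)^B$, is the sum of the marginals of $\nu$
on the faces $F_w$ with $w\supseteq B$. By Jensen's inequality it has a density
$\rho_B\in L^p$. The boxes of type $v$ inside $F_v$ form a semiring that
generates the Borel sets of $F_v$. So \eqref{eq:dom} shows that on $F_v$ the
measure $\sigma_f$ has a density bounded by
$C\Vert f\Vert_\alpha\sum_\pi\prod_{B\in\pi}\rho_B(\bsu_B)$. The factors in each
product depend on disjoint sets of variables, so this bound is in $L^p$.
\end{proof}

When $m\le d$ and $\alpha=d$, the second condition is automatic. Theorem~3 of
\citet{BO} then holds with every $p_j=2$, in place of $\sum_j1/p_j\le1/2$, and
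square integrability is also necessary.

\subsection{Arbitrary transformations}

Jumps change the picture, because a jump can use up a fraction of a derivative.
To handle them we test $\tau$ against plane waves. The reason this loses
nothing is that an increment of $f\circ\tau$ involves at most $2^m$ values of
$f$.

Let $\Omega_0=\{|\xi|<1\}$ and $\Omega_j=\{2^{j-1}\le|\xi|<2^j\}$ for $j\ge1$.
For a finitely supported signed measure $\mu$ on $\real^d$, write
$\mu(f)=\int f\rd\mu$ and
\[
M_j(\mu)=\frac{2^{-j\alpha}}{\mathrm{vol}(\Omega_j)}\int_{\Omega_j}|\mu(e_\xi)|\rd\xi .
\]

\begin{lemma}\label{lem:atoms}
If $\mu$ has at most $2^m$ atoms, then
$|\mu(f)|\le C\Vert f\Vert_\alpha\sup_jM_j(\mu)$ for all $f\in\lip(\alpha)$.
\end{lemma}
\begin{proof}
Write $\alpha=k+\theta$ as before, and let $\bsx_1,\dots,\bsx_N$ be the atoms.
Fix a smooth $\chi$ that equals $1$ near the origin and has compact support in
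the open unit ball. Put $\delta_1=1$ and
$\delta_l=\min(1,\min_{q<l}|\bsx_l-\bsx_q|)$. Starting from $R_0=f$, define
\[
g_l(\bsx)=\chi\Bigl(\frac{\bsx-\bsx_l}{\delta_l}\Bigr)P_l(\bsx)
\quad\text{and}\quad R_l=R_{l-1}-g_l ,
\]
where $P_l$ is the Taylor polynomial of degree $k$ of $R_{l-1}$ at $\bsx_l$.
The function $g_l$ vanishes near $\bsx_1,\dots,\bsx_{l-1}$. By induction, all
derivatives of $R_l$ of order at most $k$ vanish at $\bsx_1,\dots,\bsx_l$. In
particular $\mu(f)=\sum_l\mu(g_l)$.

For $|\lambda|\le k$ we have
$|\partial^\lambda R_{l-1}(\bsx_l)|\le C\Vert R_{l-1}\Vert_\alpha\delta_l^{\alpha-|\lambda|}$.
This is immediate if $\delta_l=1$. Otherwise it follows from Taylor's theorem
at the nearest earlier atom. Therefore
\[
g_l(\bsx)=\delta_l^\alpha\,(\chi\tilde P_l)\Bigl(\frac{\bsx-\bsx_l}{\delta_l}\Bigr),
\]
where $\tilde P_l$ is a polynomial of degree at most $k$ whose coefficients are
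bounded by $C\Vert R_{l-1}\Vert_\alpha$. Since $\delta_l\le1$, we get
$\Vert g_l\Vert_\alpha\le C\Vert R_{l-1}\Vert_\alpha$. There are at most $2^m$
steps, so $\Vert R_l\Vert_\alpha\le C\Vert f\Vert_\alpha$ for every $l$.

The Fourier transform of $g_l$ thus satisfies
$|\hat g_l(\xi)|\le C\Vert f\Vert_\alpha\delta_l^{\alpha+d}(1+\delta_l|\xi|)^{-\alpha-d-1}$.
By Fourier inversion,
\[
|\mu(g_l)|\le C\int|\hat g_l(\xi)|\,|\mu(e_\xi)|\rd\xi
\le C\Vert f\Vert_\alpha\sum_{j\ge0}
\frac{(2^j\delta_l)^{\alpha+d}}{(1+2^j\delta_l)^{\alpha+d+1}}M_j(\mu).
\]
The sum of the fractions is bounded uniformly in $\delta_l$.
\end{proof}

\begin{theorem}\label{thm:waves}
For any $\tau$ and any $\alpha>0$, let
\[
I_\alpha(\tau)=\int_{\real^d}\hk{e^{i\xi\cdot\tau}}\,(1+|\xi|)^{-\alpha-d}\rd\xi .
\]
Then $K_\alpha(\tau)\le CI_\alpha(\tau)$. If $\alpha$ is not an integer, then
also $I_\alpha(\tau)\le CK_\alpha(\tau)$, and so $\tau$ is $\alpha$-admissible
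if and only if $I_\alpha(\tau)<\infty$.
\end{theorem}
\begin{proof}
For each box $E$, formula \eqref{eq:incr} defines a signed measure $\mu_E$ with
at most $2^m$ atoms such that $\mu_E(f)=(f\circ\tau)[E]$. The function
$\xi\mapsto\hk{e_\xi\circ\tau}$ is the supremum over grids of the continuous
functions $\sum_{E\in G}|\mu_E(e_\xi)|$. By the Lindel\"of property, countably
many grids give the same supremum at every $\xi$. Passing to common refinements
makes that sequence increasing. Monotone convergence then gives
\begin{equation}\label{eq:ialpha}
c\,I_\alpha(\tau)\le\sup_G\sum_{E\in G}\sum_{j\ge0}M_j(\mu_E)\le C\,I_\alpha(\tau).
\end{equation}
Lemma~\ref{lem:atoms} and \eqref{eq:ialpha} prove the first claim.

Now let $\alpha=k+\theta$ with $0<\theta<1$. For any $\xi_j\in\Omega_j$ and
complex $z_j$ of modulus one, the Weierstrass type function
\[
F=\sum_{j\ge0}2^{-j\alpha}z_j\,e_{\xi_j}
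\]
satisfies $\Vert F\Vert_\alpha\le C$. Indeed, the series for the derivatives of
order at most $k$ converge geometrically, and
$\sum_j2^{-j\theta}\min(2,2^j|\bsx-\bsy|)\le C|\bsx-\bsy|^\theta$. We use such
functions twice.

First fix $E$. Choose $\xi_j$ where $|\mu_E(e_\xi)|$ is at least its average
over $\Omega_j$, and choose $z_j$ to make $z_j\mu_E(e_{\xi_j})\ge0$. Applying
Lemma~\ref{lem:atoms} to this $F$ gives
\begin{equation}\label{eq:sumsup}
\sum_jM_j(\mu_E)\le\mu_E(F)\le C\sup_jM_j(\mu_E).
\end{equation}

Second, take $\xi_j$ uniform on $\Omega_j$ and $z_j$ uniform on $\{-1,1\}$, all
independent. This random $F$ does not depend on $E$. Given $(\xi_j,z_j)$, the
other terms of $\mu_E(F)$ have mean zero. By Jensen's inequality,
$\e|\mu_E(F)|\ge M_j(\mu_E)$ for every $j$. With \eqref{eq:sumsup}, every grid
satisfies
\[
\sum_{E\in G}\sum_jM_j(\mu_E)\le C\,\e\sum_{E\in G}|(F\circ\tau)[E]|
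\le CK_\alpha(\tau).
\]
The second claim follows from \eqref{eq:ialpha}.
\end{proof}

\begin{corollary}\label{cor:crit}
For $\tau\in\bvhk$, let
\[
\gamma(\tau)=\limsup_{|\xi|\to\infty}\frac{\log\hk{e^{i\xi\cdot\tau}}}{\log|\xi|}.
\]
Then $0\le\gamma(\tau)\le m$, and $\tau$ is $\alpha$-admissible for every
$\alpha>\gamma(\tau)$ and for no $\alpha<\gamma(\tau)$. If $\tau$ is
continuous, then $\gamma(\tau)=\kappa(\tau)$.
\end{corollary}
\begin{proof}
By Theorem~\ref{thm:top},
$1\le\hk{e_\xi\circ\tau}\le C(1+\hk\tau)^m(1+|\xi|)^m$. Hence
$0\le\gamma(\tau)\le m$, and $I_\alpha(\tau)<\infty$ for $\alpha>\gamma(\tau)$.
If $\tau$ is $\alpha$-admissible, then \eqref{eq:wave} holds, whether or not
$\tau$ is continuous, and gives $\gamma(\tau)\le\alpha$. The last claim follows
from Theorem~\ref{thm:cont}.
\end{proof}

\subsection{A lower bound from the range}

One might hope that a cleverly chosen $\tau$ could sample $\cx$ while asking
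little of $f$. The size of $\cx$ prevents this.

\begin{theorem}\label{thm:range}
Let $0<\delta\le1$. If the range of $\tau$ contains $N$ points at mutual
distances at least $\delta$, then $N\le CK_\alpha(\tau)\delta^{-\alpha}$.
\end{theorem}
\begin{proof}
Call the points $\bsx_l=\tau(\bsu_l)$, and let
$f_l(\bsx)=\delta^\alpha\chi(3(\bsx-\bsx_l)/\delta)$, with $\chi$ as in
Lemma~\ref{lem:atoms}. The supports are disjoint, and
$F=\sum_lz_lf_l$ has $\Vert F\Vert_\alpha\le C$ for all signs $z_l=\pm1$. Take
a grid through all the $\bsu_l$, so that
$\sum_{E\in G}|\mu_E(f_l)|\ge f_l(\bsx_l)=\delta^\alpha$. For each cell, at most
$2^m$ of the numbers $\mu_E(f_l)$ are nonzero. With independent uniform signs,
\[
\e|\mu_E(F)|\ge\max_l|\mu_E(f_l)|\ge2^{-m}\sum_l|\mu_E(f_l)| .
\]
Summing over the cells gives $CK_\alpha(\tau)\ge2^{-m}N\delta^\alpha$.
\end{proof}

\begin{corollary}\label{cor:square}
If the range of $\tau$ has positive outer Lebesgue measure in $\real^d$, then
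$\tau$ is not $\alpha$-admissible for any $\alpha<d$. If in addition $m=d$, then
$\tau$ is $\alpha$-admissible if and only if $\alpha\ge d$ and $\tau\in\bvhk$.
\end{corollary}
\begin{proof}
Balls of radius $\delta$ around a maximal $\delta$-separated subset cover the
range. That subset therefore has at least a constant multiple of $\delta^{-d}$
points. Apply Theorems~\ref{thm:range} and~\ref{thm:top}.
\end{proof}

\section{Counter-examples}\label{sec:counter}

\subsection{More inputs than outputs}

Let $m=2$, $d=1$ and $\tau(\bsu)=u_1+u_2$. All of its derivatives are bounded,
and $\kappa(\tau)=2$. By Theorem~\ref{thm:cont}, some $f\in C^1$ has
$f\circ\tau\notin\bvhk$. So Theorems~2 and~3 of \citet{BO}, which are stated for
$f\in C^d$, need an extra hypothesis when $m>d$. The discussion preceding those
theorems uses $C^m$, and with $C^m$ they are correct. For continuous $\tau$,
the exact extra hypothesis for $C^d$ is $\kappa(\tau)\le d$.

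\subsection{Fractional thresholds}\label{sec:frac}

Fix $0<\beta<1$ and let $g(u)=\sum_{l\ge1}l^{-1/\beta}\,1\{u\le1/(l+1)\}$.
Splitting the sum below at $l=|\xi|^\beta$ shows that
\[
\hk{e^{i\xi g}}=1+\sum_{l\ge1}|e^{i\xi l^{-1/\beta}}-1|\asymp(1+|\xi|)^\beta ,
\]
where $\asymp$ allows constants depending on $\beta$. The norm \eqref{eq:norm}
is multiplicative on products of functions of separate variables. Hence
$\tau(\bsu)=\sum_{j=1}^mg(u_j)$ has
$\hk{e^{i\xi\tau}}\asymp(1+|\xi|)^{m\beta}$ and $\gamma(\tau)=m\beta$. Every
threshold in $(0,m)$ thus occurs, and Theorem~\ref{thm:cont} has no integer
valued counterpart for maps with jumps.

\subsection{Plane waves at an integer threshold}

Let $g(u)=1/\lfloor1/u\rfloor$ with $g(0)=0$. Its jumps are $1/(l(l+1))$ for
$l\ge1$, so $\hk{e^{i\xi g}}\asymp(1+|\xi|)^{1/2}$ as in
Section~\ref{sec:frac}. On $[0,1]^2$ consider
\[
\tau(\bsu)=g(u_1)+g(u_2)\quad\text{and}\quad\tau'(\bsu)=u_1 .
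\]
Both $\hk{e^{i\xi\tau}}$ and $\hk{e^{i\xi\tau'}}$ are comparable to $1+|\xi|$.
The map $\tau'$ is $1$-admissible. We show that $\tau$ is not.

The function $f(x)=x^2e^{i/x}$, with $f(0)=0$, is Lipschitz on $[0,2]$. For
positive integers $k$ and $l$,
\[
(f\circ\tau)(1/k,1/l)=Ae^{i\phi},\quad\text{where}\quad
A=\Bigl(\frac1k+\frac1l\Bigr)^2\quad\text{and}\quad\phi=\frac{kl}{k+l}.
\]
Suppose that $k\le l\le2k$. Then $A\ge k^{-2}$, and unit steps in $k$ or $l$
change $A$ by $O(k^{-3})$. The partial derivatives $\phi_k=l^2/(k+l)^2$ and
$\phi_l=k^2/(k+l)^2$ lie in $[1/9,4/9]$, and the second derivatives of $\phi$
are $O(1/k)$. So the increment of $f\circ\tau$ over
$[\frac1{k+1},\frac1k)\times[\frac1{l+1},\frac1l)$ has modulus
\[
A\,|e^{i\phi_k}-1|\,|e^{i\phi_l}-1|+O(k^{-3})\ge ck^{-2}
\]
for large $k$. These boxes are disjoint, and there are $k+1$ of them for each
$k$. Hence $\hk{f\circ\tau}=\infty$.

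No criterion based on the size of $\hk{e^{i\xi\cdot\tau}}$ up to constant
factors can separate these two maps. We do not have an explicit criterion for
discontinuous $\tau$ when $\alpha=\gamma(\tau)$ is an integer below $m$.

\section{Mappings to the simplex}\label{sec:maps}

Let $A_d=\{\bsx\mid0\le x_1\le\dots\le x_d\le1\}$ with $d\ge2$. \citet{FW}
sample $A_d$ uniformly with $\tau_j(\bsu)=\prod_{l\ge j}u_l^{1/l}$. The
strongest singularity in the mixed derivatives of each $\tau_j$ is
$u_d^{1/d-1}$, so $\tau_j\in W^p$ exactly when $p<d/(d-1)$. This forces
$\sum_j1/p_j>d-1$, and the general conditions of \citet{BO} fail. They treat
this map by a separate calculation. Theorem~\ref{thm:lp} applies directly. It
gives $f\circ\tau\in W^p$ for all $p<d/(d-1)$ and all $f\in\lip(d)$. By
\eqref{eq:rmse}, scrambled nets then attain an RMSE of
$O(n^{-1-1/d+\epsilon})$ for every $\epsilon>0$.

Sorting the coordinates of $\bsu$ also gives a uniform point of $A_d$; see
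\citet{PC}. This map is not differentiable. Its $k$th component is
$\int_0^11\{u_{(k)}>t\}\rd t$, where $u_{(k)}$ is the $k$th smallest
coordinate. The indicator is a linear combination, with coefficients free of
$t$, of the products $\prod_{j\in w}1\{u_j\le t\}$ for $w\subseteq1{:}d$. Each
product has norm one, so the sorting map is in $\bvhk$. By
Corollary~\ref{cor:square}, it is $\alpha$-admissible exactly when
$\alpha\ge d$.

Finally, extra inputs need not cost extra derivatives. The map
$\tau(\bsu)=(\max_ju_j)^m$ samples $[0,1]$ uniformly from $[0,1]^m$. It equals
$\int_0^1mt^{m-1}1\{\max_ju_j>t\}\rd t$ and so it is in $\bvhk$. On any box,
$h_j\ne0$ requires $b_j>b_l$ for all $l\ne j$, which can hold for only one $j$.
Therefore $\kappa(\tau)=1$, and $f\circ\tau\in\bvhk$ for every Lipschitz $f$,
however large $m$ is.

\end{document}
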